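# Momentum Windup: A Sharp Stability Threshold for Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Multi-Objective Learning (FMOL) methods such as DREAM keep one momentum buffer per task and pass the buffers to a conflict-avoidant aggregator. Their analyses make the server step size $\eta$ shrink with the momentum parameter $\gamma$, although single-objective momentum converges for every $\gamma$ once $\eta<2/L$. We prove that this restriction is necessary and determine its size. Let $\tau=(1-\gamma)/\gamma$. For $S$ objectives that are $L$-smooth, DREAM with one local step converges if $\eta L[(1-\frac1S)\tau+\frac12]<1$. It can fail, with no noise and no heterogeneity, if $\eta L(1-\frac1S)(\tau+\frac12)>1$. We obtain equally sharp bounds along the whole interpolation between MGDA and linear scalarization. Uniformly in $S$, per-task momentum permits exactly the same step size per sample as mini-batching, and no fixed average of past gradients gains more than a factor $9/8$. For $\mu$-strongly convex tasks with $\delta$-smooth differences, the threshold is $\gamma=\Theta(\eta\delta^2/(\mu+\delta))$. The failure extends to a broad class of non-conflicting aggregators, including PCGrad and UPGrad, on two convex tasks whose gradients never conflict.

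## 1. Introduction

A model trained on several tasks should improve all of them. In **Multi-Objective Optimization** (MOO), the standard way to do this is the **Multiple-Gradient Descent Algorithm (MGDA)** (Fliege & Svaiter, 2000; Désidéri, 2012). It moves against the shortest vector in the convex hull of the task gradients. This vector depends non-linearly on the gradients, so sampling noise turns into bias. Large batches remove the bias at a high price per step (Liu & Vicente, 2024).

**Per-task momentum** is a leading alternative. Each task keeps an exponential average of its stochastic gradients, with weight $\gamma$ on the newest one, and the aggregator sees only these averages. MoCo (Fernando et al., 2023) uses this design in the centralized setting. DREAM (Zhou, Ou & Shi, 2026) brings it to **Federated Multi-Objective Learning** (FMOL), adding control variates and a task correction matrix $\mathbf A$. Its authors describe a feedback loop between estimation error, client drift and aggregation. To control the loop, they require the server step size to satisfy $\eta L\le\gamma/\sqrt{24S}$ when $\mathbf A=\mathbf I$.

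With a single objective, the same recursion is the heavy-ball method, which converges for all $\eta<2/L$ however small $\gamma$ is. If this remained true for several objectives, one could smooth as much as desired without shortening the step. We show that it does not. The loop between the buffers and the aggregator can be unstable even when client drift is entirely absent. Our contributions are as follows.

**A Sharp Stability Threshold**. For every row-stochastic $\mathbf A$, we bound the largest safe step size from both sides. For DREAM's interpolation between MGDA and scalarization, the ratio of the two bounds tends to one as $\gamma\to0$, at every regularization level. For MGDA the critical step size is asymptotic to $\frac{S}{S-1}\cdot\frac\gamma L$. Fixed scalarization is the only choice of $\mathbf A$ for which it does not vanish with $\gamma$.

**An Exact Law for Gradient Averaging**. For any fixed average of past gradients with mean age $\tau$, the threshold uniform in $S$ is exactly $\eta L(\tau+\frac12)=1$. At equal variance reduction, momentum and mini-batching therefore have the same worst-case stability limit per sample.

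**Failure under Convexity and for Other Aggregators**. Under strong convexity we determine the threshold up to an absolute constant. It is governed by the difference between the task curvatures. We also show that replacing MGDA by another non-conflicting rule from a broad class does not remove the instability.

## 2. Related Work

Earlier counterexamples for stochastic gradient manipulation rely on sampling noise (S. Zhou et al., 2022; Fernando et al., 2023). Ours are deterministic, and the failure is caused by the device introduced to suppress that noise. Growing batches avoid stale gradients altogether; see Huang & Chen (2026) for recent rates. Recursive variance reduction corrects the buffers with gradient differences (Fernando et al., 2024; Zhao et al., 2026). Chayti et al. (2026) and Z. Zhou et al. (2026) study momentum applied after aggregation. These are different recursions from ours. To our knowledge, no necessary relation between $\eta$ and $\gamma$ was known for per-task momentum.

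The closest deterministic work is that of Attouch & Garrigos (2015). For quadratic objectives, their inertial system is the continuous-time form of our recursion after a change of variables. They prove convergence for convex objectives when friction is large relative to smoothness. Sonntag & Peitz (2024) modify the system to remove that condition.

Our convergence proof interpolates between two classical arguments: the heavy-ball energy estimate (Polyak, 1964; Zavriev & Kostyuk, 1993) and the treatment of stale gradients as errors (Tsitsiklis et al., 1986). Single-objective heavy ball can cycle at large effective step sizes (Lessard et al., 2016; Goujaud et al., 2023). From the latter paper we borrow the strategy of prescribing a rotating trajectory and then interpolating the objectives. Our failures occur at arbitrarily small $\eta L$. They resemble integrator windup in control, since a buffer keeps accumulating while the aggregator ignores it.

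## 3. Algorithm Formulation

We consider $S\ge2$ objectives $\mathbf F=[f_1,\dots,f_S]$ on $\mathbb R^p$, each an average over $N$ clients. The matrix $\nabla\mathbf F(x)\in\mathbb R^{p\times S}$ has the task gradients as columns, and $\Omega$ is the probability simplex. The task correction matrix $\mathbf A\in\mathbb R^{S\times S}$ is non-negative with $\mathbf A\mathbf 1=\mathbf 1$.

**Definition 3.1** (Pareto Stationarity). Let $\mathcal G_{\mathbf A}(x)=\min_{\lambda\in\Omega}\|\nabla\mathbf F(x)\mathbf A^\top\lambda\|$ and $\mathcal G=\mathcal G_{\mathbf I}$, so that $\mathcal G\le\mathcal G_{\mathbf A}$. A point $x$ is **Pareto stationary** if $\mathcal G(x)=0$.

**Server-Side Recursion**. DREAM's control variates sum to zero over the clients. By equations (8c)–(8h) of Zhou, Ou & Shi (2026), its Exact-Update variant therefore runs

$$
\begin{aligned}
\mathbf M^{t+1}&=(1-\gamma)\mathbf M^t+\gamma\big(\nabla\mathbf F(x^t)+\zeta^t\big),\qquad \mathbf M^0=0,\\
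\lambda^{t+1}&\in\arg\min_{\lambda\in\Omega}\ \tfrac12\|\mathbf M^{t+1}\mathbf A^\top\lambda\|^2+\tfrac\rho2\|\lambda\|^2,\\
d^{t+1}&=\mathbf M^{t+1}\mathbf A^\top\lambda^{t+1},\qquad x^{t+1}=x^t-\eta d^{t+1}.
\end{aligned}\tag{1}
$$

Here $\gamma\in(0,1)$ and $\rho\ge0$. The error $\zeta^t$ collects sampling noise and client drift, and with one local step it is sampling noise alone. A run is **noise-free** if $\zeta^t=0$ for all $t$. A gradient of age $j$ receives weight $w_j=\gamma(1-\gamma)^j$, so the **mean age** is $\tau=(1-\gamma)/\gamma$.

**Role of the Task Correction Matrix**. The matrix enters our results through two numbers.

**Definition 3.2** (Lag Coefficients). Let $\mathcal Z=\{k\in[-1,1]^S:\lambda^\top\mathbf Ak=0\text{ for some }\lambda\in\Omega\}$. Define

$$
r_+(\mathbf A)=\min_{\bar\lambda\in\Omega,\ \theta\ge0}\ \max_{\lambda\in\Omega}\|\mathbf A^\top(\bar\lambda-\theta\lambda)\|_1,\qquad
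r_-(\mathbf A)=\max\{r:\ r\mathbf 1\in\operatorname{conv}\mathcal Z\}.
$$

DREAM interpolates between MGDA and scalarization by $\mathbf A_\beta=(1-\beta)\mathbf I+\frac\beta S\mathbf 1\mathbf 1^\top$, with $\beta\in[0,1]$. On this family the two coefficients agree.

**Proposition 3.3.** *Let $D_{\mathbf A}$ be the largest $\ell_1$ distance between two rows of $\mathbf A$. Then $D_{\mathbf A}/4\le r_-\le r_+\le\min\{1,D_{\mathbf A}\}$. Moreover, with $c=1-\beta+\beta/S$,*

$$
r_-(\mathbf A_\beta)=r_+(\mathbf A_\beta)=r_\beta:=\frac{c-1/S}{\max\{c,\,1-c\}}.
$$

*In particular, $r_0=1-1/S$ and $r_1=0$.*

## 4. Theoretical Analysis

Each result specifies which of the following assumptions it uses. All proofs are in the appendices.

**Assumption 4.1** ($L$-Smoothness). Each $f_s$ is bounded below and has an $L$-Lipschitz gradient. We write $F_0=\max_s(f_s(x^0)-\inf f_s)$.

**Assumption 4.2** (Stochastic Gradients). Given the past, each column of $\zeta^t$ has mean zero and second moment at most $\sigma^2/N$.

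**Assumption 4.3** (Strong Convexity and Task Dissimilarity). Each $f_s$ is $\mu$-strongly convex, and each $\nabla f_s-\nabla f_j$ is $\delta$-Lipschitz, where $\mu>0$ and $0<\delta\le L-\mu$.

Assumption 4.2 holds with one local step and independent clients of variance at most $\sigma^2$, under arbitrary heterogeneity. In Assumption 4.3, the value $\delta=L-\mu$ is always admissible.

**Lag and Energy**. Every buffer lags behind its gradient. For the mixture of tasks that the server is currently using, the work done by this lag is controlled by the increment of a kinetic energy, and it telescopes (Lemma A.2). With one objective this accounts for the whole error. With several objectives it accounts for only a part, and $r_+$ bounds the remainder. The lower bound shows that suitable objectives realize a fraction $r_-$.

**Main Convergence Results**

**Theorem 4.4** (Stability Threshold).

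*(a) Suppose that Assumptions 4.1 and 4.2 hold and that $\nu:=1-\eta L(r_+\tau+\frac12)>0$. Then (1) satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_{\mathbf A}(x^t)^2\le\frac{(1+\eta L\tau)^2}{\nu^2}\cdot\mathcal O\Big(\frac{F_0}{\eta T}+\frac{\|\nabla\mathbf F(x^0)\|_F^2+\rho}{\gamma T}+\frac{S\sigma^2}{N\tau}+\rho\Big),
$$

*with an absolute implied constant. For $\mathbf A=\mathbf A_\beta$, the final term $\rho$ is absent.*

*(b) Suppose that $\eta L\,r_-(\tau+\frac12)>1$, and that either $\rho=0$ or $\mathbf A$ is invertible. Then there are bounded $L$-smooth objectives on $\mathbb R^3$ with bounded gradients, and a point $x^0$, for which the noise-free run of (1) has $\inf_t\mathcal G(x^t)>0$.*

With $\gamma=\Theta(\sqrt{N/T})$ and $\eta=\gamma/(2L)$, part (a) recovers the $\mathcal O(1/\sqrt{NT})$ rate. Part (b) uses DREAM's own initialization, one local step and identical clients.

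**Corollary 4.5.** *Let $\mathbf A=\mathbf A_\beta$ with $\beta<1$, and let $\rho\ge0$. Let $\eta_c$ be the supremum of the step sizes for which every noise-free run under Assumption 4.1 has $\mathcal G(x^t)\to0$. Then*

$$
\frac1{r_\beta\tau+\frac12}\le\eta_cL\le\frac1{r_\beta(\tau+\frac12)},\qquad\text{so}\qquad \eta_c\sim\frac{\gamma}{r_\beta L}\quad\text{as }\gamma\to0.
$$

The table gives the resulting values of $\eta L$ for $\mathbf A=\mathbf I$ and $\gamma=0.1$. Scalarization converges for all $\eta L<2$.

| $S$ | DREAM's condition allows at most | Converges below | Can fail above |
|---|---|---|---|
| 2 | 0.015 | 0.200 | 0.211 |
| 10 | 0.0065 | 0.116 | 0.117 |
| 40 | 0.0033 | 0.1078 | 0.1080 |

The regularizer $\rho$ does not affect either bound. Also, $r_\beta\to1$ as $S\to\infty$ whenever $\beta\le\frac12$. With many tasks, moving halfway towards scalarization thus gains almost no stability.

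We next replace the exponential average by an arbitrary one, such as a sliding window or a fixed delay.

**Theorem 4.6** (General Averaging). *Let $w_j\ge0$ satisfy $\sum_{j\ge0}w_j=1$ and $\tau:=\sum_jjw_j<\infty$. In (1), take $\mathbf A=\mathbf I$, $\rho=0$ and $\mathbf M^{t+1}=\sum_jw_j\mathbf G^{t-j}$. Here $\mathbf G^t=\nabla\mathbf F(x^t)$ for $t\ge0$, and $(\mathbf G^t)_{t<0}$ is any bounded initial memory.*

*(a) If $\eta L(\tau+\frac12)<1$, then $\sum_t\mathcal G(x^t)^2<\infty$ under Assumption 4.1.*

*(b) If $\eta L(1-\frac1S)(\tau+\frac12)>1$, then $\inf_t\mathcal G(x^t)>0$ for some objectives satisfying Assumption 4.1, some starting point and some initial memory.*

*Hence the threshold uniform in $S$ is exactly $\eta L(\tau+\frac12)=1$.*

This allows a direct comparison with large batches. The weights $w$ divide the variance of independent noise by $n_w=1/\sum_jw_j^2$. MGDA with batches of $n$ samples has the step size limit $2/L$, which is $2/(nL)$ per sample.

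**Corollary 4.7.** *For exponential momentum, the threshold uniform in $S$ is exactly $\eta=2/(n_wL)$. For any weights $w$, it is at most $\frac98\cdot2/(n_wL)$.*

Convexity changes the location of the threshold but does not remove it.

**Theorem 4.8** (Strongly Convex Threshold). *Let $\mathbf A=\mathbf I$, $\rho=0$ and $\eta\le1/L$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) If $\gamma\ge10\,\eta\delta^2/(\mu+\delta)$, then every noise-free run of (1) under Assumptions 4.1 and 4.3 converges to a Pareto optimal point.*

*(b) If $\gamma\le c_0\,\eta\delta^2/(\mu+\delta)$, there are two objectives on $\mathbb R$ that satisfy these assumptions and have their Pareto set in $[-0.1,0.1]$, with the following property. Every noise-free run started in $[-1.03,-0.97]$ has both $x^t\ge0.97$ and $x^t\le-0.97$ infinitely often. This persists under all sufficiently small uniform perturbations of the gradients and of the directions $d^t$.*

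The robustness in (b) covers small bounded noise and small client drift. It also covers $\rho>0$, because regularization moves the direction by at most $\sqrt\rho$, which is negligible once the example is scaled up.

*Remark* 4.9. Let $\delta=L-\mu\ge\mu$. By part (b), any safe step size $\eta\le1/L$ is $\mathcal O(\gamma/L)$. On $f_1=f_2=\mu x^2/2$, each step has length at most $\frac32\eta\mu|x^0|$ until the iterate has moved by $|x^0|/2$. Halving the error therefore takes at least a constant times $L/(\mu\gamma)$ rounds. The condition number and the smoothing window multiply.

Finally, we allow other aggregators. Only their behavior on two scalar inputs matters.

**Definition 4.10** (Regular Non-Conflicting Rule). A **mean** is a function $\psi:[0,\infty)^2\to[0,\infty)$ that is non-decreasing in each argument, is positively homogeneous, and has $\psi(1,1)=1$. A rule is **$C$-regular**, for $C\ge1$, if for some mean $\psi$ its output $d$ on inputs $M_1,M_2\in\mathbb R$ obeys two conditions:

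- If $M_1M_2<0$, then $d=0$.
- Otherwise $M_1d\ge0$, $M_2d\ge0$, and $C^{-1}\psi(|M_1|,|M_2|)\le|d|\le C\psi(|M_1|,|M_2|)$.

Within these bounds the rule may be random and may depend on the whole history.

MGDA is regular with $\psi=\min$, also after any fixed positive rescaling of the tasks. PCGrad (Yu et al., 2020) and UPGrad (Quinton & Rey, 2024) are regular with the arithmetic mean.

**Theorem 4.11** (Failure of Every Regular Rule). *For each $C\ge1$, there are constants $L,Q$ and two convex, Lipschitz, $L$-smooth functions on $\mathbb R$ with the following properties. Both have the unique minimizer $0$, and their derivatives always have the same sign. Let $\eta\le1/L$, $\gamma\le\eta/Q^2$ and $x^0\le-1-5CQ^2$. Then noise-free per-task momentum with any $C$-regular rule has both $x^t\ge1$ and $x^t\le-1$ infinitely often.*

Without momentum, every such rule converges to $0$ on this example when $\eta\le1/(CL)$. All the conflict that the aggregator sees is created by the buffers.

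## 5. Conclusion

The coupling between step size and per-task momentum is a property of the algorithm and cannot be removed by a better analysis. For DREAM's interpolation family, we determined $1/(\eta_cL)$ to within an additive $\frac12$. For arbitrary gradient averages, we determined the threshold uniform in $S$ exactly. The sharp constants concern exact weight updates with one local step, and the constants in Theorems 4.8 and 4.11 are not optimized. The results do not cover DREAM's Step-Update variant, filters with negative weights, or estimators that use gradient differences.

# A. Technical Lemmas

## A.1. Proof of Proposition 3.3

The choices $\theta=0$ and $\theta=1$ give $r_+\le\min\{1,D_{\mathbf A}\}$. Let $(\bar\lambda,\theta)$ attain $r_+$. If $k\in\mathcal Z$ and $\lambda^\top\mathbf Ak=0$, then $\bar\lambda^\top\mathbf Ak=(\bar\lambda-\theta\lambda)^\top\mathbf Ak\le r_+$. Averaging over such $k$ and using $\bar\lambda^\top\mathbf A\mathbf 1=1$ gives $r_-\le r_+$.

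Let the rows $a,a'$ attain $D_{\mathbf A}$, and let $z=\operatorname{sign}(a-a')$. The vectors $((a^\top z)\mathbf 1-z)/2$ and $(z-(a'^\top z)\mathbf 1)/2$ belong to $\mathcal Z$. Their average is $(D_{\mathbf A}/4)\mathbf 1$, so $r_-\ge D_{\mathbf A}/4$.

The matrix $\mathbf A_\beta$ has diagonal entries $c$ and off-diagonal entries $(1-c)/(S-1)\le c$. Take $\bar\lambda=\mathbf 1/S$. The maximum over $\lambda$ is attained at a vertex.

- If $c\ge\frac12$, the choice $\theta=1/(Sc)$ cancels the diagonal entry and leaves $\ell_1$ norm $(c-1/S)/c$.
- If $c<\frac12$, the choice $\theta=(S-1)/(S(1-c))$ cancels the other entries and leaves $(c-1/S)/(1-c)$.

Thus $r_+\le r_\beta$. Conversely, let $k^{(j)}$ have entry $-(1-c)$ at position $j$ and $c$ elsewhere, all divided by $\max\{c,1-c\}$. It is orthogonal to row $j$, so it lies in $\mathcal Z$. The average of these $S$ vectors is $r_\beta\mathbf 1$. $\square$

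## A.2. Lag and Energy Estimates

Write $\|\cdot\|_{\rm col}$ for the largest column norm. For the analysis, set $x^t=x^0$ and $d^t=0$ for $t\le0$, and choose any $\lambda^0\in\Omega$. Define

$$
\bar{\mathbf G}^t=\sum_{j\ge0}w_j\nabla\mathbf F(x^{t-j}),\quad \xi^t=\mathbf M^{t+1}-\bar{\mathbf G}^t,\quad e^t=\nabla\mathbf F(x^t)-\mathbf M^{t+1},\quad R_t=\sum_{j\ge0}w_j\|x^t-x^{t-j}\|.
$$

Optimality of $\lambda^{t+1}$ gives, for every $\lambda\in\Omega$,

$$
\langle\mathbf M^{t+1}\mathbf A^\top\lambda,d^{t+1}\rangle\ge\|d^{t+1}\|^2+\rho\langle\lambda^{t+1}-\lambda,\lambda^{t+1}\rangle.\tag{2}
$$

**Lemma A.1** (Lag Bound). *For any weights $w$ with mean age $\tau$,*

$$
\|e^t\|_{\rm col}\le LR_t+\|\xi^t\|_{\rm col},\qquad \mathcal G_{\mathbf A}(x^t)\le\|d^{t+1}\|+\|e^t\|_{\rm col},\qquad \sum_{t<T}R_t^2\le\eta^2\tau^2\sum_{t<T}\|d^{t+1}\|^2.
$$

*Proof.* The first bound follows from smoothness, and the second from testing with $\lambda^{t+1}$. The triangle inequality gives $R_t\le\eta\sum_{i\ge1}(\sum_{j\ge i}w_j)\|d^{t+1-i}\|$. The coefficients sum to $\tau$, so Young's convolution inequality gives the third bound. $\square$

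**Lemma A.2** (Energy of the Active Mixture). *In (1), let $v^t=\mathbf A^\top\lambda^t$ and $J_t=\frac12\|d^t\|^2+\frac\rho2\|\lambda^t\|^2$. Then*

$$
\langle e^tv^t,d^{t+1}\rangle\ge\tau(J_{t+1}-J_t)-\frac{\|\zeta^tv^t\|^2}{2\tau}-\langle\zeta^tv^t,d^t\rangle.
$$

*Proof.* The buffer update is equivalent to $e^t=\tau(\mathbf M^{t+1}-\mathbf M^t)-\zeta^t$. Apply (2) with $\lambda=\lambda^t$ and use $\mathbf M^tv^t=d^t$:

$$
\begin{aligned}
\langle(\mathbf M^{t+1}-\mathbf M^t)v^t,d^{t+1}\rangle&\ge\langle d^{t+1}-d^t,d^{t+1}\rangle+\rho\langle\lambda^{t+1}-\lambda^t,\lambda^{t+1}\rangle\\
&\ge J_{t+1}-J_t+\tfrac12\|d^{t+1}-d^t\|^2.
\end{aligned}
$$

It remains to use $\langle\zeta^tv^t,d^{t+1}-d^t\rangle\le\frac\tau2\|d^{t+1}-d^t\|^2+\frac1{2\tau}\|\zeta^tv^t\|^2$. $\square$

# B. Convergence below the Threshold

## B.1. Proof of Theorem 4.4(a)

Let $(\bar\lambda,\theta)$ attain $r_+$. Since $|1-\theta|\le r_+\le1$, we have $\theta\le2$. Put $\bar v=\mathbf A^\top\bar\lambda$ and $f=\mathbf F\bar v$, and decompose

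$$
\nabla f(x^t)=\mathbf M^{t+1}\bar v+\theta e^tv^t+e^t(\bar v-\theta v^t).
$$

The last term has norm at most $r_+\|e^t\|_{\rm col}$. Smoothness and (2) give

$$
\frac{f(x^t)-f(x^{t+1})}{\eta}\ge\Big(1-\frac{\eta L}2\Big)\|d^{t+1}\|^2-\rho+\theta\langle e^tv^t,d^{t+1}\rangle-r_+\|e^t\|_{\rm col}\|d^{t+1}\|.\tag{3}
$$

For $\mathbf A_\beta$ we may take $\bar\lambda=\mathbf 1/S$. The last term of (2) is then $\rho(\|\lambda^{t+1}\|^2-1/S)\ge0$, so the term $-\rho$ in (3) can be omitted.

Let $\mathcal D=\sum_{t<T}\mathbb E\|d^{t+1}\|^2$ and $\Xi=\sum_{t<T}\mathbb E\|\xi^t\|_{\rm col}^2$. Sum (3), apply Lemma A.2 and take expectations. The vectors $v^t$ and $d^t$ are determined before $\zeta^t$ is drawn. Hence $\mathbb E\langle\zeta^tv^t,d^t\rangle=0$ and $\mathbb E\|\zeta^tv^t\|^2\le\sigma^2/N$. Lemma A.1 gives $\sum_{t<T}\mathbb E[R_t\|d^{t+1}\|]\le\eta\tau\mathcal D$. Since $J_0\le\rho/2$, we obtain

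$$
\nu\mathcal D\le\frac{F_0}\eta+\tau\rho+T\rho+\frac{T\sigma^2}{N\tau}+\sqrt{\Xi\mathcal D}.
$$

The last term is at most $\nu\mathcal D/2+\Xi/(2\nu)$. Unrolling the buffer gives

$$
\xi^t=-(1-\gamma)^{t+1}\nabla\mathbf F(x^0)+\sum_{j=0}^tw_j\zeta^{t-j}.
$$

By orthogonality of martingale differences, $\Xi\le\|\nabla\mathbf F(x^0)\|_F^2/\gamma+TS\gamma\sigma^2/N$. Finally, Lemma A.1 gives

$$
\sum_{t<T}\mathbb E\,\mathcal G_{\mathbf A}(x^t)^2\le2(1+\eta L\tau)^2\mathcal D+2\Xi.
$$

These bounds and $\gamma\tau\le1$ prove the claim. $\square$

## B.2. Proof of Theorem 4.6(a) and Corollary 4.7

Take $\theta=0$ and any $\bar\lambda$. Then (3) holds for arbitrary weights with $1$ in place of $r_+$, and Lemma A.2 is not needed. The initial memory is bounded, so $\|\xi^t\|_{\rm col}=\mathcal O(\sum_{j>t}w_j)$. This sequence is summable and hence square-summable. The argument above now bounds $\sum_t\mathcal G(x^t)^2$, which proves Theorem 4.6(a).

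For the corollary we use the threshold of Theorem 4.6, whose part (b) is proved in Appendix C.3. Exponential weights have $n_w=(2-\gamma)/\gamma=2\tau+1$. For general weights, consider the density equal to $w_j$ on $[j,j+1)$. Its mean is $m=\tau+\frac12$, so its integral against $(3m-u)_+$ is at least $2m$. Cauchy–Schwarz gives $4m^2\le9m^3/n_w$, that is, $1/m\le9/(4n_w)$. $\square$

# C. Non-Convergence above the Threshold

We make the iterates climb a helix slowly. The tasks have large radial gradients, which the server cancels exactly. The lag tilts these gradients just enough to undo the descent of every task.

Rescaling $\mathbf F$, $\eta$ and $\rho$ reduces the problem to $L=1$. The substitution $(x,\mathbf F,\rho)\mapsto(Rx,R^2\mathbf F(\cdot/R),R^2\rho)$ preserves $L$ and maps runs to runs. For $\rho>0$, it is therefore enough to treat one positive value of our choice. Fix $r\in(0,r_-)$ with $\eta r(\tau+\frac12)>1$.

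## C.1. Construction of the Objectives

**Lemma C.1** (Periodic Curvatures). *There is a smooth $2\pi$-periodic map $k:\mathbb R\to\mathcal Z$ with mean $r\mathbf 1$. It can be chosen either (i) to vanish near $0$, or (ii) to be a trigonometric polynomial.*

*Proof.* Write $r_-\mathbf 1=\sum_i\alpha_ik^{(i)}$ as a finite convex combination of points of $\mathcal Z$. Divide the period into intervals of lengths $2\pi\alpha_i$. On interval $i$, multiply $k^{(i)}$ by a smooth bump with values in $[0,1]$, compact support in the interior, and average $r/r_-$. This gives (i).

For (ii), carry out this construction with some $r'\in(r,r_-)$. Choose a continuous periodic $\lambda(\cdot)\in\Omega$ with $\lambda^\top\mathbf Ak\equiv0$, changing $\lambda$ only where $k=0$. The Fejér means $\lambda_n,k_n$ take values in $\Omega$ and $[-1,1]^S$, and they converge uniformly. Put $\tilde k_n=k_n-(\lambda_n^\top\mathbf Ak_n)\mathbf 1$. Then $\lambda_n^\top\mathbf A\tilde k_n\equiv0$ and $\|\tilde k_n\|_\infty\le1+o(1)$, and the mean of $\tilde k_n$ is $(r'+o(1))\mathbf 1$. For large $n$, scale $\tilde k_n$ down to mean $r\mathbf 1$. $\square$

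Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a large integer $m$, define

$$
X(u)=(e^{iu},u/m),\qquad c_*=\frac{1+m^{-2}}{\eta r(\tau+\frac12)},\qquad \kappa(u)=c_*k(u/m^2),
$$

$$
V_j(u)=\kappa_j(u)(e^{iu},0),\qquad W_j(u)=-\frac{X'(u)}\eta+\frac{\kappa_j(u)}2(ie^{iu},0)+\tau V_j'(u).
$$

For large $m$ we have $c_*<1$, so $\kappa(u)\in\mathcal Z$. The choice of $c_*$ ensures that the periodic function

$$
\langle W_j,X'\rangle=-\frac{1+m^{-2}}\eta+\Big(\tau+\frac12\Big)\kappa_j\tag{4}
$$

has mean zero for every $j$.

**Lemma C.2** (Interpolation). *Fix $m$ sufficiently large and fix $b>0$. For each $h>0$, suppose that numbers $u_t$ and vectors $g_j^t$ are given with $u_{t+1}-u_t\ge bh$, and that*

$$
\sup_{t,j}\|g_j^t-V_j(u_t)-hW_j(u_t)\|=o(h)\quad\text{as }h\to0.\tag{5}
$$

*Then, for small $h$, there are bounded $1$-smooth functions $f_j$ with bounded gradients such that $\nabla f_j(X(u_t))=g_j^t$ for all $t$.*

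*Proof.* We add three pieces.

First, let $q$ be the radial function on $\mathbb C$ that vanishes on the unit circle and has radial derivative $\min\{|y|,(2-|y|)_+\}$. Both $q$ and $\nabla q$ are bounded, and $\nabla q$ is $1$-Lipschitz. The function

$$
\Phi_j(y,z)=c_*\,q(y)\,k_j(z/m)
$$

satisfies $\nabla\Phi_j(X(u))=V_j(u)$. Its gradient has Lipschitz constant $c_*(1+\mathcal O(1/m))$. Fix $m$ so large that this is less than $1$.

Second, let $P_j$ be a primitive of (4). It is periodic because (4) has mean zero. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the unit circle. Define

$$
\Psi_j(y,z)=\chi(y)\Big[P_j(mz)+\big\langle W_j(mz),\,(y,z)-X(mz)\big\rangle\Big].
$$

Since $P_j'=\langle W_j,X'\rangle$, we have $\nabla\Psi_j(X(u))=W_j(u)$. The function $\Psi_j$ is periodic in $z$ and compactly supported in $y$. It is therefore bounded together with its first two derivatives, and it does not depend on $h$.

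Third, let $E_j^t$ be the error vector in (5). The balls of radius $R=bh/(3m)$ about the points $X(u_t)$ are disjoint. In the $t$-th ball, add

$$
\langle E_j^t,x-X(u_t)\rangle\,\chi_0\big((x-X(u_t))/R\big),
$$

where $\chi_0$ is a fixed smooth bump in the unit ball with $\chi_0(0)=1$. This term has gradient $E_j^t$ at the center. Its Hessian is $\mathcal O(\|E_j^t\|/R)=o(1)$, uniformly in $t$.

Let $f_j$ be $\Phi_j+h\Psi_j$ plus these bumps. It has the required gradients, and it is $1$-smooth for small $h$. $\square$

**Lemma C.3** (Server Response). *For $u<u'$, put $D=(X(u)-X(u'))/\eta$ and $n=(e^{i(u+u')/2},0)$. Choose $\lambda\in\Omega$ with $\lambda^\top\mathbf A\kappa(u)=0$. Let $\ell=0$ if $\rho=0$, and otherwise let $\ell=\rho\mathbf A^{-1}(\|\lambda\|^2\mathbf 1-\lambda)/\|D\|^2$. Let $\mathbf M(u,u')$ have columns $(1+\ell_j)D+\kappa_j(u)n$. On this buffer, the server's direction is $D$.*

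*Proof.* Since $\lambda^\top\mathbf A\ell=0$, we have $\mathbf M\mathbf A^\top\lambda=D$. The chord $D$ is orthogonal to $n$. Hence the $s$-th partial derivative of the server's objective at $\lambda$ is

$$
(1+(\mathbf A\ell)_s)\|D\|^2+\rho\lambda_s=\|D\|^2+\rho\|\lambda\|^2.
$$

This does not depend on $s$, so $\lambda$ is optimal. The optimal direction is unique. $\square$

## C.2. Proof of Theorem 4.4(b)

Use version (i) of Lemma C.1. If $\rho>0$, take $\rho=h^3$. Put $z_t=1-(1-\gamma)^t$, so that

$$
(1+\tau)z_{t+1}-\tau z_t=1.\tag{6}
$$

Let $u_0=0$ and $u_{t+1}=u_t+hz_{t+1}$. The spacing is at least $\gamma h$. Prescribe

$$
\mathbf M^0=0,\qquad \mathbf M^{t+1}=\mathbf M(u_t,u_{t+1}),\qquad g^t=(1+\tau)\mathbf M^{t+1}-\tau\mathbf M^t.
$$

The last equation says that $\mathbf M^{t+1}=(1-\gamma)\mathbf M^t+\gamma g^t$. We verify (5), uniformly in $t$, for the three parts of each column.

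- By Taylor expansion at $u_t$ and (6), the part $D$ contributes $-hX'(u_t)/\eta+\mathcal O(h^2)$.
- The part $\ell_jD$ contributes $\mathcal O(h^2)$, because $\|D\|\ge\gamma h/(\eta m)$.
- The part $\kappa_jn$ vanishes, as do $\kappa_j$ and $V_j'$, until $u_t$ exceeds a fixed positive number. From then on, $t$ is at least a constant times $1/h$, so $z_t=1-\mathcal O(h^2)$. This part therefore contributes $V_j+\frac h2\kappa_j(ie^{iu},0)+\tau hV_j'+\mathcal O(h^2)$, evaluated at $u=u_t$.

Thus (5) holds, and Lemma C.2 provides the objectives. By Lemma C.3 and induction, the run from $x^0=X(0)$ has the prescribed buffers and satisfies $x^t=X(u_t)$.

The third coordinate of $n$ is zero. By (6), the third coordinate of every $g_j^t$ is therefore $-h/(\eta m)+\mathcal O(h^2)$. For small $h$, this gives $\mathcal G(x^t)\ge h/(2\eta m)$ for all $t$. $\square$

Corollary 4.5 follows from Theorem 4.4 and Proposition 3.3, since $\mathbf A_\beta$ is invertible for $\beta<1$.

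## C.3. Proof of Theorem 4.6(b)

Here $r_-=1-1/S$ and $\rho=0$. Use version (ii) of Lemma C.1 and put $u_t=ht$ for all integers $t$. The columns $M_j(u)$ of $\mathbf M(u,u+h)$ are trigonometric polynomials in $u$. Their frequencies lie in a finite set that does not depend on $h$.

Averaging with the weights $w$ multiplies $e^{i\varpi u}$ by

$$
\sum_lw_le^{-il\varpi h}=1-i\tau\varpi h+o(h).
$$

Divide each Fourier coefficient of $M_j$ by this factor. The result is a function $g_j$ with $\sum_lw_lg_j(u-lh)=M_j(u)$. Uniformly in $u$,

$$
g_j=M_j+\tau hM_j'+o(h)=V_j+hW_j+o(h).
$$

Apply Lemma C.2 to $g_j^t=g_j(ht)$, and use the values with $t<0$ as the initial memory. Lemma C.3 gives $x^t=X(ht)$. Every gradient along the run has third coordinate $-h/(\eta m)$, so $\mathcal G(x^t)\ge h/(\eta m)$. $\square$

# D. Analysis in the Strongly Convex Setting

## D.1. Proof of Theorem 4.8(a)

Fix a task $s$ and write $f=f_s$. By (2),

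$$
\Pi_t:=\eta\langle M_s^{t+1},d^{t+1}\rangle\ge\eta\|d^{t+1}\|^2.
$$

The function $f-\mathbf F\lambda^t$ is $\delta$-smooth, so $\|e_s^t-e^t\lambda^t\|\le\delta R_t+2\|\xi^t\|_{\rm col}$. Let $E_t=f(x^t)+\eta\tau J_t$. Smoothness, the bound $\eta L\le1$ and Lemma A.2 give

$$
E_{t+1}-E_t\le-\tfrac12\Pi_t+\eta\big(\delta R_t+2\|\xi^t\|_{\rm col}\big)\|d^{t+1}\|.\tag{7}
$$

Put $Y=f(x^T)-\min f+\sum_{t<T}\Pi_t$, so that $\eta\sum_{t<T}\|d^{t+1}\|^2\le Y$. In a noise-free run, $\xi^t$ decays geometrically. Summing (7) gives, with constants independent of $T$,

$$
\frac Y2\le\delta\Big(\eta Y\sum_{t<T}R_t^2\Big)^{1/2}+\mathcal O(1+\sqrt Y).\tag{8}
$$

We bound $\sum_{t<T}R_t^2$ in two ways. Lemma A.1 bounds it by $\eta\tau^2Y$. For the second bound, define

$$
B_t=\sum_jw_j\big[f(x^t)-f(x^{t-j})-\langle\nabla f(x^{t-j}),x^t-x^{t-j}\rangle\big]\ge\frac\mu2R_t^2.
$$

We have $B_0=0$. Since $w_{j+1}=(1-\gamma)w_j$,

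$$
(1+1/\tau)B_{t+1}=B_t+f(x^{t+1})-f(x^t)+\Pi_t-\eta\langle\xi_s^t,d^{t+1}\rangle.
$$

Summing this identity gives $\sum_{t<T}R_t^2\le\frac{2\tau}\mu(Y+\mathcal O(\sqrt Y))$. Thus (8) becomes

$$
\frac Y2\le\min\Big\{\eta\delta\tau,\ \delta\sqrt{2\eta\tau/\mu}\Big\}\,Y+\mathcal O(1+\sqrt Y).
$$

The hypothesis and $\tau<1/\gamma$ imply $8\eta\tau\delta^2<\frac45(\mu+\delta)\le\max\{4\delta,\mu\}$. The minimum is therefore below $\frac12$, and $Y$ is bounded uniformly in $T$.

It follows that $\|d^t\|$ and $R_t$ are square-summable, so $\mathcal G(x^t)\to0$. By (7), the positive increments of $E_t$ are summable. Hence $f_s(x^t)$ converges for every $s$, and the iterates are bounded.

All limit points are Pareto stationary and have the same objective values. A Pareto stationary point is the unique minimizer of some strongly convex scalarization. The limit points therefore coincide and are Pareto optimal. $\square$

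## D.2. Proof of Theorem 4.8(b)

The iterate will swing right as a heavy ball on $f_1$, and swing left as a heavy ball on $f_2$. Switching between the two tasks replaces the energy lost to friction.

**The objectives.** Let $\phi(x)=(x^3-x)/3$ on $[-2,2]$, and extend $\phi'$ by its tangent lines. Then $\phi'$ is even and $4$-Lipschitz. Let $\varepsilon_0\le\frac14$ be a small absolute constant. Put $m=\mu+\delta/2$ and $\varepsilon=\varepsilon_0\delta/(2m)\le\varepsilon_0$, and define

$$
f_1=m\big(x^2/2+\varepsilon\phi\big),\qquad f_2=m\big(x^2/2-\varepsilon\phi\big).
$$

Since $4\varepsilon m\le\delta/2$, Assumptions 4.1 and 4.3 hold. Both minimizers lie in $[-\varepsilon/3,\varepsilon/3]$, and so does the Pareto set.

Divide the objectives by $m$ and replace $\eta$ by $\eta m\le1$. Put $a=\sqrt{\gamma/\eta}$, $h=\sqrt{\gamma\eta}\le a$ and $P_s=M_s/a$. With $c_0=\varepsilon_0^4/4$, the hypothesis gives $a\le\varepsilon_0\varepsilon$. The recursion becomes

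$$
P_s^{t+1}=(1-ah)P_s^t+hf_s'(x^t),\qquad x^{t+1}=x^t-h\operatorname{mn}(P_1^{t+1},P_2^{t+1}),
$$

where $\operatorname{mn}$ is the point nearest to $0$ between its two arguments. The gap $b=P_1-P_2$ satisfies

$$
b^{t+1}=(1-ah)b^t+2\varepsilon h\phi'(x^t).\tag{9}
$$

Consider the compact set of states

$$
\mathcal U=\{-1.03\le x\le-0.97,\ \ -4h\le P_1\le0,\ \ 0\le b\le1/a\}.
$$

It contains the initial states in the theorem. Let $\mathcal U'$ be its image under the symmetry $(x,P_1,P_2)\mapsto(-x,-P_2,-P_1)$ of the recursion. We show that every state in $\mathcal U$ reaches the interior of $\mathcal U'$. Write $x^0=-X$. All implied constants below are absolute.

**A heavy-ball swing.** Let $(y^t,q^t)$ start from $(x^0,P_1^0)$ and follow

$$
q^{t+1}=(1-ah)q^t+hf_1'(y^t),\qquad y^{t+1}=y^t-hq^{t+1}.
$$

On bounded sets, one step differs from a rotation through the angle $h$ by $\mathcal O(h(\varepsilon+a))$. For $th\le4$, it follows that

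$$
y^t=-X\cos(th)+\mathcal O(\varepsilon+a),\qquad q^t=-X\sin(th)+\mathcal O(\varepsilon+a).
$$

For $0<th\le1$, we have $q^t<0$ because $f_1'$ is negative along the way. Hence the first $n\ge1$ with $q^n\ge0$ satisfies $nh=\pi+\mathcal O(\varepsilon+a)$. Put $X'=y^{n-1}=X+\mathcal O(\varepsilon+a)$.

The energy $f_1(y)+q^2/2$ changes by $\mathcal O(ah)$ per step, and $q^0,q^{n-1}=\mathcal O(h)$. Therefore $f_1(X')=f_1(-X)+\mathcal O(a)$. Since $\phi$ is odd, this gives

$$
X'=X-\tfrac{2\varepsilon}3(X^2-1)+\mathcal O(\varepsilon^2+a).
$$

For small $\varepsilon_0$, we conclude that

$$
|X'-1|\le0.03(1-\varepsilon)+\mathcal O(\varepsilon_0\varepsilon)<0.03-2h^2.\tag{10}
$$

**The run follows this swing.** Suppose that $(x^j,P_1^j)=(y^j,q^j)$ for all $j<t$, where $1\le t\le n$. By (9) and $b^0\ge0$,

$$
\frac{b^t}{2\varepsilon}\ge h\sum_{j<t}(1-ah)^{t-1-j}\phi'(y^j).
$$

If $u=th\le\frac12$, every term is positive. Otherwise the right side equals

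$$
u\Big[X^2\Big(\frac12+\frac{\sin2u}{4u}\Big)-\frac13\Big]+\mathcal O(\varepsilon+a).
$$

Since $\sin v\ge-v/4$ for $v\ge0$, the main term is at least $\frac12(\frac38\cdot0.97^2-\frac13)>0.009$. Thus $b^t>0$ in both cases. For $t<n$, we get $P_2^t<P_1^t=q^t<0$, and hence $x^t=y^t$. This completes the induction.

**The turn.** We now have $x^{n-1}=X'$, $P_2^{n-1}<0$, $P_1^n\ge0$ and $b^n>0$. At $X'$, all of $f_1'$, $f_2'$ and $\phi'$ exceed $\frac12$. While $P_2\le0$, the iterate stays at $X'$, the inequalities $P_1\ge0$ and $b>0$ persist, and $P_2$ grows by at least $h/2$ per step.

At the first step with $P_2>0$, we have $P_2\le2h$ and $|x-X'|\le2h^2$. By (9), also $b<1/a$. Together with (10), this places the state in the interior of $\mathcal U'$.

**Repetition and robustness.** By symmetry, the run alternates between $\mathcal U$ and $\mathcal U'$ forever. One step depends continuously on the state and on additive perturbations of the gradients and the direction. Each state in $\mathcal U$ therefore has a neighborhood and a perturbation tolerance for which $\mathcal U'$ is still reached. A finite subcover of $\mathcal U$ gives one positive tolerance that works for the entire run. $\square$

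# E. Analysis of General Non-Conflicting Rules

We prove Theorem 4.11. Set $\vartheta=1/(2000C^2)$, $L=5/\vartheta$ and $Q=2400C^3$. Let $g$ be the piecewise linear function through

$$
(-\tfrac12,-1),\qquad(0,0),\qquad(1-\vartheta,\vartheta),\qquad(1,5),
$$

constant outside $[-\frac12,1]$. Let $f_1'=g$ and $f_2(x)=f_1(-x)$. These functions are convex, Lipschitz and $L$-smooth, and both derivatives have the sign of $x$. Also $\int_0^1g\le6\vartheta$.

The gradient pair is $(5,1)$ for $x\ge1$ and $(-1,-5)$ for $x\le-1$. We always have $M_1\in[-1,5]$ and $M_2\in[-5,1]$, so each buffer changes by at most $6\gamma$ per step. Every mean lies between the minimum and the maximum of its arguments, so every step has length at most $5C\eta$.

Put $\alpha=\sqrt{\gamma/\eta}$. Then $Q\alpha\le1$ and $\alpha/\gamma\ge1$. Call $t_0$ a **charged entry from the left** if

$$
x^{t_0-1}\le-1<x^{t_0}\qquad\text{and}\qquad M_1^{t_0}-M_2^{t_0}\ge Q\alpha.
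$$

Define charged entries from the right by the symmetry $(x,M_1,M_2)\mapsto(-x,-M_2,-M_1)$, which preserves the class of $C$-regular rules. We show that a charged entry occurs, and that each one is followed by a charged entry from the other side.

**The first entry.** Until the iterate exceeds $-1$, the buffers equal $-z_t(1,5)$, where $z_t=1-(1-\gamma)^t\in[\gamma,\gamma t]$. The iterate moves right by at least $\eta\gamma/C$ per step, so it enters at some time $t_0$. The distance traveled is at least $5CQ^2$ and at most $5C\eta\gamma t_0^2$. Thus $\gamma t_0\ge Q\alpha$, which gives $z_{t_0}\ge Q\alpha/2$. Since $M_1-M_2=4z_{t_0}$, the entry is charged.

Now let $t_0$ be any charged entry from the left. Write $a_t=-M_1^t$, $b_t=-M_2^t$ and $b=b_{t_0}$. The last step went right, so $a_{t_0}\ge0$ and $b\ge Q\alpha$. During the window $0\le t-t_0\le100C^3\alpha/\gamma$, each buffer changes by at most $Q\alpha/4$. Throughout this window,

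$$
b_t-a_t\ge Q\alpha/2,\qquad b/2\le b_t\le2b.\tag{11}
$$

**Acceleration.** Let $t_0+n$ be the first time after $t_0$ at which $x>-\frac12$. Until then $a_{t+1}=a_t+\gamma(1-a_t)$. Within the window, $a_{t_0+j}$ is therefore non-decreasing and at least $j\gamma/2$ for $j\le n$.

By (11), step $j$ goes right and has length at least $\eta j\gamma/(2C)$. The first $j$ steps cover at least $\eta\gamma j^2/(4C)$. This phase thus ends inside the window, with $n\le3C\alpha/\gamma$.

Put $a_*=a_{t_0+n}\ge n\gamma/2$. The phase covers a distance of at least $\frac14$. Each of its steps is at most $5C\eta$, and also at most $2C\eta\psi(a_*,b)$. Hence

$$
n\ge\frac1{20C\eta}\ge500,\qquad \eta\psi(a_*,b)\ge\frac1{8Cn}.
$$

**Crossing.** Whenever $a_t\ge a_*/2$ within the window, the step to $x^t$ goes right and has length at least

$$
\frac{\eta\psi(a_*,b)}{2C}\ge v:=\frac1{16C^2n}.
$$

We show by induction that $a_t\ge a_*/2$ up to and including the first time $t_1$ with $x^{t_1}\ge1$. By the induction hypothesis, the earlier iterates of this phase lie below $1$ and increase by at least $v$ per step. Since $g_+$ is non-decreasing, its sum over these iterates is at most

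$$
\frac{6\vartheta}v+5=0.048\,n+5\le\frac n8.
$$

The decay factor over the whole window is at least $1-100C^3\alpha\ge\frac34$. Therefore $a_t\ge\frac34a_*-\gamma n/8\ge a_*/2$, as required.

This phase takes at most $\frac3{2v}+1\le25C^2n$ steps. The two phases together take at most $78C^3\alpha/\gamma$ steps, so $t_1$ lies inside the window. In particular, $b_{t_1}\ge b_{t_1}-a_{t_1}\ge Q\alpha/2$.

**Recharging.** While $x\ge1$, the buffers tend to $(5,1)$. The iterate therefore returns below $1$ at some first time $t_2>t_1$. For some $z\in(0,1)$,

$$
(M_1^{t_2},M_2^{t_2})=-(1-z)(a_{t_1},b_{t_1})+z(5,1).
$$

The last step went left, so $M_2^{t_2}\ge0$. This forces $z\ge b_{t_1}/(1+b_{t_1})\ge Q\alpha/3$. Consequently,

$$
M_1^{t_2}-M_2^{t_2}\ge4z\ge Q\alpha,
$$

and $t_2$ is a charged entry from the right. By symmetry, the crossings repeat forever. $\square$
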